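# The Cost of Black-Box Consensus in Distributed Optimization: A Lower Bound and a Matching ADMM Algorithm for Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies distributed optimization methods that use an approximate average consensus protocol only through its accuracy guarantee, as the DC-DistADMM algorithm of Khatana and Salapaka does. A call to the protocol costs one unit plus the number of binary digits by which it must reduce the disagreement of its inputs. For smooth strongly convex problems, the existing bounds for $K$ correct digits are of order $K^2$. It is shown that, with $n\ge 2^K$ agents, every such method has worst-case cost at least $(1-o(1))K\log_2K$, even on scalar problems with condition number 3. The method may be randomized and may send arbitrary messages with polynomially many (in $K$) real coordinates. An ADMM variant is given with cost $K\log_2K+O(\sqrt{\kappa}\,K)$ on unconstrained problems with known condition number $\kappa$, so the leading constant is exact. On constrained convex problems with a saddle point, the same algorithm reaches ergodic error $O(1/N)$ at cost $13N$ for a prescribed horizon $N$. This removes the logarithmic overhead of DC-DistADMM. The lower bound does not apply to methods, such as gradient tracking, that use the internal structure of the protocol.

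*Keywords:* Distributed optimization, ADMM, directed graphs, finite-time consensus, communication complexity, lower bounds.

## I. Introduction

Let $n\ge2$ agents, linked by a directed network, be given the problem

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is known only to agent $i$. Local equality, inequality and set constraints are included in $f_i$ as indicator functions. All logarithms are to base 2, and $K$ is the number of binary digits of the solution that are sought.

DC-DistADMM [1] solves (1) by alternating a local minimization with a consensus protocol. The protocol is restarted at every iteration and stopped once all agents are within a prescribed tolerance of the average. Its authors stress that any consensus strategy can serve in this step. The same design is used with gradient steps in [2], with delayed links in [3], and with quantized links in [4].

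This modularity has a price. In [1], error $O(1/k)$ takes $O(k\log k)$ communication rounds, and $k$ iterations in the geometric regime take $O(k^2)$ rounds [1, Remarks 2 and 5]. Thus $K$ digits take order $K^2$ rounds, as they do for the nested gradient method of [5]. Tolerance schedules for a fixed inexact method are optimized in [6].

Methods that look inside the protocol avoid these overheads. Gradient tracking [7] and the ADMM of [8] use the exact conservation of sums by column-stochastic updates, and need $O(K)$ rounds. Article [9] extracts exact averages from the linear recurrences of a fixed weight matrix. Neither property follows from an accuracy guarantee. The classical lower bounds for smooth strongly convex problems [10]–[12] are linear in $K$, so they do not decide whether modularity has an unavoidable price.

This article determines that price for large networks, in the cost model of Section II. The contributions are as follows.

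1. **A lower bound.** Every method with messages in $\mathbb R^d$ has worst-case cost at least
$$K\big(\log\min\{K,\log n\}-\log\log(dK)-13\big)$$
on scalar problems with condition number 3 (Theorem 3). Local computation, memory and the form of the messages are unrestricted. Consensus on logical flags is also allowed.

2. **A matching algorithm.** An algorithm called Dyadic-ADMM has cost $K\log K+O(K)$ for smooth, restricted strongly convex objectives with polyhedral local constraints (Theorem 2). The $O(K)$ term depends on a conditioning constant, which the agents must know. If they also know $n$, then $\log K$ improves to $\log\min\{K,\log(np)\}$.

3. **No overhead in the convex case.** If a saddle point exists and a bound on its size is known, $N$ iterations give ergodic error $O(1/N)$ at cost $13N$ (Theorem 1).

So, within the design of [1], $k\log k$ can be lowered to $k$ and $k^2$ to $k\log k$. The second bound cannot be lowered further uniformly in $n$.

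Several ideas are borrowed. The dyadic precision schedule is related to Kiełbasiński's binary cascade iterative refinement [13] and to tree aggregation of running sums [14]. Controlling accumulated errors is the principle of error feedback [15]. The lower bound adapts pointer chasing and its information-theoretic analysis [16], [17], and it adds contributions from many time scales, as in [18]. An averaging call resembles a statistical query [19] whose price is logarithmic in its precision.

Section II defines the model. Section III presents the algorithm, and Section IV its guarantees. Section V gives the lower bound, and Section VI concludes. Proofs are in the Appendix.

## II. Definitions, Problem Formulation and Assumptions

### A. Definitions and Notations

The Euclidean norm is $|\cdot|$, and $\log^+t=\max\{0,\log t\}$. For stacked vectors $u=(u_1,\dots,u_n)$, let

$$\bar u=\frac1n\sum_iu_i,\qquad \langle u,v\rangle=\frac1n\sum_iu_i^\top v_i,\qquad \|u\|^2=\langle u,u\rangle .$$

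A single vector is identified with the stack of its $n$ copies. Let $\Pi u=(\bar u,\dots,\bar u)$ and $J=2\Pi-I$. The map $J$ is an isometry with $J^2=I$. The *spread* of $u$ is $\operatorname{sp}(u)=\|u-\Pi u\|$.

**Definition 1 (Calls).** In an *averaging call* with tolerance $\eta>0$, agent $i$ submits $u_i\in\mathbb R^d$ and receives some $w_i$ with $|w_i-\bar u|\le\eta$. The call costs

$$1+\log^+\big(\operatorname{sp}(u)/\eta\big).\tag{2}$$

In a *flag call*, each agent submits a vector in $\{0,1\}^d$ and receives the coordinatewise OR. This call costs 1. Any rule for answering that meets these requirements is an *admissible protocol*.

**Definition 2 (Black-box method of width $d$).** The agents communicate only through calls and observe only the answers. The inputs and the final output of agent $i$ are arbitrary measurable functions of $i$, $f_i$, a shared random seed and its earlier answers. The type and tolerance of the next call, and the decision to stop, are common to all agents and are determined by the seed and the earlier answers. The method may depend on $n$ and on the target accuracy.

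**Remark 1.** Formula (2) abstracts [1, Lemma 3]. Push-sum with primitive column-stochastic weights converges geometrically [20] and commutes with adding a common vector to all inputs. Its error after $t$ rounds is therefore $O(\alpha^t\operatorname{sp}(u))$ for some $\alpha\in(0,1)$. With the stopping test of [1], a call of cost $c$ takes at most $c/\log(1/\alpha)+c_0$ rounds, where $c_0$ depends on the network and the diameter bound. Flag calls allow maximum consensus and broadcasts to be carried out bit by bit.

### B. Standard ADMM Method

Fix $\gamma>0$. Let $F(x)=\frac1n\sum_if_i(x_i)$, and let $F^*$ be the optimal value of (1). Write $\operatorname{prox}$ for the map that applies

$$\operatorname{prox}_i(u)=\arg\min_x\Big\{f_i(x)+\frac\gamma2|x-u|^2\Big\}$$

to block $i$. ADMM with exact averages is the Douglas–Rachford iteration $z\mapsto Tz$ [21], where

$$x=\operatorname{prox}(Jz),\qquad G=\Pi z-x,\qquad Tz=z-G.\tag{3}$$

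The saddle points are encoded by the closed set

$$\mathcal Z=\{x^*+\ell^*:\ x^*\in\mathbb R^p,\ \Pi\ell^*=0,\ -\gamma\ell_i^*\in\partial f_i(x^*)\text{ for all }i\}.$$

Every such $x^*$ minimizes (1).

### C. Assumptions

**Assumption 1.** Each $f_i$ is proper, closed and convex, and $\mathcal Z\ne\emptyset$. The agents know $R>0$ with $\operatorname{dist}(0,\mathcal Z)\le R$.

The next assumption is used only for the geometric rate.

**Assumption 2.** The agents know $\mu\in(0,1]$ such that, whenever $\operatorname{dist}(z,\mathcal Z)\le2R$ and $z^*\in\mathcal Z$,

$$\|Tz-z^*\|^2\le\|z-z^*\|^2-\mu\operatorname{dist}(z,\mathcal Z)^2 .$$

This inequality follows from the smoothness and restricted strong convexity used in [1] when the constraints are polyhedral. Results of this type are known [22], [23], and a proof is included for completeness.

**Proposition 1.** *Let Assumption 1 hold. Suppose $f_i$ is the sum of the indicator function of a polyhedron $S_i$ and a convex function $\tilde f_i$ with $L$-Lipschitz gradient. Suppose also that, for a minimizer $x^*$ of (1) and some $\sigma>0$,*

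$$(\nabla\tilde f_i(x)-\nabla\tilde f_i(x^*))^\top(x-x^*)\ge\sigma|x-x^*|^2\qquad\text{for all } i \text{ and } x\in S_i .$$

*Then the inequality of Assumption 2 holds for some $\mu>0$. If every $S_i=\mathbb R^p$ and $\gamma=\sqrt{\sigma L}$, it holds with $\mu=1/(1+\sqrt\kappa)$, where $\kappa=L/\sigma$.*

*Proof.* See Appendix A.

## III. The Proposed Dyadic-ADMM Method

DC-DistADMM averages the current iterate, whose spread need not tend to zero. The proposed method averages increments over dyadic time intervals instead. It also estimates the running sum of the iterates, so that successive errors cancel.

For $k\ge1$, let $h(k)$ be the largest power of two that divides $k$, and put $k'=k-h(k)$.

> **Algorithm 1: Dyadic-ADMM at agent $i$**
>
> **Input:** $\gamma,\delta>0$, $\rho\in(0,1]$, a horizon $N$, and a starting point $z^0$ whose average is known (by default $z^0=0$).
>
> **Initialize:** $y_i^0=\hat z_i^0=\bar z^0$ and $s_i^0=\hat s_i^0=0$.
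>
> **Repeat for** $k=1,\dots,N$, with $h=h(k)$:
>
> 1. Set $x_i^k=\operatorname{prox}_i(2y_i^{k-1}-z_i^{k-1})$, $\ z_i^k=z_i^{k-1}+x_i^k-y_i^{k-1}$, and $s_i^k=s_i^{k-1}+z_i^k$.
> 2. Make an averaging call with input $\big(z_i^k-z_i^{k'},\ s_i^k-s_i^{k'}-hz_i^{k'}\big)$ and tolerance $\eta_k=\delta\rho^{k+h}/h^2$. Let $(w_i,w_i')$ be the answer.
> 3. Set $\hat z_i^k=\hat z_i^{k'}+w_i$, $\ \hat s_i^k=\hat s_i^{k'}+h\hat z_i^{k'}+w_i'$, and $y_i^k=\hat s_i^k-\hat s_i^{k-1}$.

With $\lambda^k=\gamma(z^k-y^k)$, Step 1 is the usual primal and multiplier update of ADMM. Only the computation of $y^k$ has changed. The method has width $2p$, uses no flag calls, and stores $O(\log N)$ vectors per agent.

Put $E^k=\hat s^k-\Pi s^k$ and $E^{-1}=0$.

**Lemma 1 (Accuracy).** *For all $k\ge0$ and all $i$, $|E_i^k|\le2\delta\rho^k$ and $y^k=\Pi z^k+E^k-E^{k-1}$.*

**Lemma 2 (Cost).** *If $\sum_{k=1}^N\rho^{-k}\|z^k-z^{k-1}\|\le AN\delta$ for some $A\ge1$, then the total cost is at most*

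$$(8+\log A)N+N(\log N+3)\log(1/\rho).$$

*Proofs.* See Appendix B.

## IV. Convergence Results for Dyadic-ADMM

Both theorems hold against every admissible protocol.

### A. Sub-linear Rate of Convergence

**Theorem 1 (Constant amortized cost).** *Let Assumption 1 hold. Run Algorithm 1 with $\rho=1$ and $\delta=R/\sqrt N$, and let $\hat x=\frac1N\sum_{k=1}^Nx^k$. Then each $\hat x_i$ satisfies the constraints of agent $i$, and*

$$|F(\hat x)-F^*|\le\frac{38\gamma R^2}{N},\qquad \operatorname{sp}(\hat x)\le\frac{38R}{N}.$$

*The total cost is at most $13N$.*

*Proof.* See Appendix C.

**Remark 2.** By Remark 1, this is $O(N)$ push-sum rounds on a fixed network, in place of the $O(N\log N)$ rounds of [1].

### B. Geometric Rate of Convergence

**Theorem 2 (Cost of $K$ digits).** *Let Assumptions 1 and 2 hold, and let $K\ge1$. There is an absolute constant $c$ for which the following statements hold.*

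*(a) Run Algorithm 1 with*

$$\rho=\sqrt{1-\mu/8},\qquad \delta=\frac{\sqrt\mu\,R}{40},\qquad N=\Big\lceil\frac{K+1}{\log(1/\rho)}\Big\rceil .$$

*Then all $y_i^N$ lie within $2^{-K}R$ of one minimizer of (1). The total cost is at most $K\log K+cK/\mu$.*

*(b) If the agents know $n$, a restarted version reaches the same accuracy at cost at most*

$$K\log\min\{K,\log(np)\}+cK/\mu .$$

*Proof.* See Appendix D.

**Remark 3.** For unconstrained problems, Proposition 1 turns (a) into $K\log K+O(\sqrt\kappa\,K)$. The second term is the usual accelerated iteration count. The next section shows that the first term is necessary on large networks.

## V. Lower Bound for Black-Box Methods

Let $\mathcal P_n$ be the set of problems (1) with $p=1$ in which every $f_i$ is differentiable and

$$|f_i'(0)|\le1,\qquad \frac12\le\frac{f_i'(x)-f_i'(y)}{x-y}\le\frac32\quad(x\ne y).$$

A run *succeeds with budget $C$* if it stops with total cost at most $C$ and every output is within $\varepsilon$ of the minimizer. Let $C^*(n,d,\varepsilon)$ be the infimum of the budgets with which some method of width $d$ succeeds with probability at least $2/3$, on every problem in $\mathcal P_n$ and against every admissible protocol.

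**Theorem 3 (Lower bound).** *Let $d\ge1$ and $0<\varepsilon\le1/4$. Put $K=\log(1/\varepsilon)$ and $\Lambda=\min\{K,\log n\}$. Then*

$$C^*(n,d,\varepsilon)\ge K\big(\log\Lambda-\log\log(dK)-13\big).\tag{4}$$

*The bound holds already against one randomized protocol that gives all agents the same answer and has zero-mean errors.*

*Proof.* The construction is given below, and the proof is completed in Appendix F.

On $\mathcal P_n$, the constants $R$ and $\mu$ may be taken to be absolute. Theorem 2(b) therefore gives $C^*\le K\log\Lambda+O(K)$ for $d\ge2$, with the following consequence.

**Corollary 1 (Exact leading term).** *If $d\ge2$, $\Lambda\to\infty$ and $\log\log(dK)=o(\log\Lambda)$, then $C^*=(1+o(1))K\log\Lambda$. In particular, for $n\ge1/\varepsilon$ and $2\le d\le K^{O(1)}$,*

$$C^*(n,d,\varepsilon)=(1+o(1))\,\log\frac1\varepsilon\,\log\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

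### A. The Hard Problems

The minimizer will have digits $\pi_1,\pi_2,\dots$ in a large base. Digit $\pi_a$ selects one of many averages held by a group of agents. A later digit $\pi_j$ depends on digit number $j-a$ of the selected average. A precise call made before $\pi_a$ is known cannot cover all the candidates, and an imprecise call made afterwards cannot see that digit. This forces a precise call between the discoveries of $\pi_a$ and $\pi_j$.

Assume that the right side of (4) is positive, so that $K\ge\Lambda>2^{13}\log(dK)$. Put

$$Q=\lceil2dK^2\rceil,\quad B=Q^{11},\quad b=\log B,\quad M=\lfloor K/b\rfloor-1,\quad W=\lfloor\Lambda/b\rfloor-2 .$$

These parameters satisfy

$$b\le33\log(dK),\qquad \Lambda/b\ge64,\qquad W<M,\qquad \max\{d,40M,M^2\}\le Q\le B^W\le n.$$

**Digits.** For $1\le a<j\le\min\{a+W,M\}$ and $c\in\{0,\dots,B-1\}$, draw $\theta_{a,j}(c)$ independently and uniformly from $\{0,\dots,Q^{10}-1\}$. For all other pairs, set $\theta_{a,j}=0$. Define

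$$\pi_j=\sum_{a<j}\theta_{a,j}(\pi_a),\qquad x^*=\sum_{j=1}^M\pi_jB^{-j}.\tag{5}$$

Here $\pi_1=0$ and $0\le\pi_j\le WQ^{10}\le B/4$.

**Local data.** Form groups $\mathcal V_1,\dots,\mathcal V_{M-1}$, each with $m=2\lfloor n/(2M)\rfloor\ge n/(2M)$ agents. The remaining agents, at least $m$ in number, form $\mathcal V_M$ and have $f_i(x)=x^2/2$.

Let $n'=B^W\lceil4n/B^W\rceil\in[4n,5n]$. For $a<M$, put

$$\nu_{a,c}=\frac m2+n'\sum_j\theta_{a,j}(c)B^{a-j}.$$

This is an integer in $[m/2,3m/4]$, because its second term is at most $5n/Q\le m/4$. For each pair $(a,c)$, draw an independent uniform ranking of $\mathcal V_a$. Set $\xi_{i,c}=1$ for the first $\nu_{a,c}$ agents in that ranking, and $\xi_{i,c}=0$ for the others.

**Objectives.** Let $\varphi_c$ be the $B$-periodic function that equals 1 on $[c,c+\frac12]$, vanishes outside $(c-\frac14,c+\frac34)$ modulo $B$, and is linear in between. For $i\in\mathcal V_a$ with $a<M$, set $f_i(0)=0$ and

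$$f_i'(x)=x-\frac n{n'}B^{-a}\sum_c\Big(\xi_{i,c}-\frac12\Big)\varphi_c(B^ax).\tag{6}$$

**Lemma 3.** *This problem belongs to $\mathcal P_n$, and its minimizer is $x^*$.*

*Proof.* The $\varphi_c$ are 4-Lipschitz, and at most one of them is nonzero at any point. Since $n/n'\le1/4$, the subtracted term in (6) is $\frac12$-Lipschitz and bounded by 1. This gives the first claim.

Averaging over all agents gives

$$\frac1n\sum_if_i'(x)=x-\sum_{a,c,j}\theta_{a,j}(c)B^{-j}\varphi_c(B^ax).$$

Modulo $B$, the number $B^ax^*$ lies in $[\pi_a,\pi_a+\frac12]$. Hence only $c=\pi_a$ contributes at $x^*$, and the derivative vanishes there by (5). ∎

### B. The Consensus Protocol

At an averaging call, let $o$ be the mean input of $\mathcal V_M$. Put

$$\Delta=\eta/Q^2,\qquad Y_a=\frac1n\sum_{i\in\mathcal V_a}(u_i-o).$$

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[0,1)$. At call $k$, the *message* of group $a<M$ is $\lfloor Y_a/\Delta+\zeta_k\rfloor$, taken coordinatewise. Every agent receives $o$ plus $\Delta$ times the sum of the messages. Since $\bar u=o+\sum_{a<M}Y_a$, the error has mean zero and norm at most $M\sqrt d\,\Delta\le\eta$. At a flag call, the message of a group is the OR of its inputs.

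Since $|\bar u-o|\le(n/m)\operatorname{sp}(u)$,

$$\frac1n\sum_i|u_i-o|\le(1+2M)\operatorname{sp}(u)\le Q\operatorname{sp}(u).\tag{7}$$

It suffices to consider budgets $C\le K^2\le Q/2$. For the analysis, the run is modified in three ways:

- It is cut off after $Q$ calls.
- If it stops earlier, it is padded with flag calls on zero inputs.
- Any message coordinate outside $[-2^Q,2^Q]$ is replaced by 0. The method is extended arbitrarily to the resulting answers.

A successful run is unchanged up to its stopping time. It makes at most $Q/2$ calls, and (7) gives $|Y_a|/\Delta\le Q^32^{Q/2}<2^Q-1$.

Let $\omega$ consist of the seed and all the $\zeta_k$. Let $H_k$ be the history of all messages up to call $k$. Let $X_a$ consist of the tables $\theta_{a,\cdot}$ and the rankings of group $a$.

The data of $\mathcal V_M$ are fixed, so $(H_k,\omega)$ determines the first $k$ answers. The next message of group $a$ is thus a function of $(X_a,H_k,\omega)$. Fixing the history imposes a separate condition on each $X_a$, and therefore

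$$X_1,\dots,X_{M-1}\text{ are independent given }(H_k,\omega).\tag{8}$$

### C. Precise Calls at Every Scale

Put $q=Q^{-7}$ and $P_j(c\mid H_k)=\Pr(\pi_j=c\mid H_k,\omega)$. The *discovery time* of digit $j$ is

$$\tau_j=\min\{k\in\{0,\dots,Q\}:\ P_j(\pi_j\mid H_k)\ge q\},$$

with $\tau_j=\infty$ if there is no such $k$.

**Lemma 4.** *Let $1\le a<j\le M$ and $l=j-a\le W$. Consider the event that $\tau_j\le Q$ and no call with index in $(\tau_a,\tau_j]$ costs more than $(l-3)b$, including the case of an empty interval. This event has probability at most $4Q^{-2}$.*

*Proof.* See Appendix E.

**Remark 4.** Theorem 3 bounds the cost (2), which is what an analysis valid for every consensus strategy has to pay. It is not a bound on the rounds of unrestricted network algorithms. Also, (2) omits the overhead $c_0$ of Remark 1, which can dominate on networks of large diameter.

## VI. Conclusion and Future Work

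Using consensus as a black box costs only a constant per iteration in the convex regime of DC-DistADMM. In the smooth strongly convex regime with fixed condition number, on networks with $n\ge1/\varepsilon$ and with messages of polylogarithmic width, the optimal cost is $(1+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)$. In particular, no such method has a geometric rate per unit cost that is uniform in the number of agents.

Two questions are not settled here. For fixed $n$, the bound (4) becomes vacuous as $\varepsilon\to0$, so it is open whether the factor $\log\log n$ in Theorem 2(b) is necessary in that limit. Also, no lower bound is proved in this model for merely convex problems.

## Appendix

### A. Proof of Proposition 1

Restricted strong convexity makes $x^*$ unique. Use the notation of (3), and let $\ell=z-\Pi z$ and $z^*=x^*+\ell^*\in\mathcal Z$. Optimality of the proximal step gives $\gamma(G-\ell)\in\partial F(x)$. Normal cones are monotone, so

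$$\frac\sigma\gamma\|x-x^*\|^2\le\langle G-\ell+\ell^*,x-x^*\rangle=\langle G,z-z^*\rangle-\|G\|^2 .$$

It follows that

$$\|Tz-z^*\|^2\le\|z-z^*\|^2-\|G\|^2-\frac{2\sigma}\gamma\|x-x^*\|^2 .$$

It remains to bound $\operatorname{dist}(z,\mathcal Z)$ by a constant multiple of $\|G\|+\|x-x^*\|$.

By polyhedrality, there is $r>0$ such that, if $\|x-x^*\|\le r$, the normal cone of each $S_i$ at $x_i$ is contained in its normal cone at $x^*$. If $\|x-x^*\|>r$, the constant $2R/r$ works.

Otherwise, $\ell$ is within $\|G\|+(L/\gamma)\|x-x^*\|$ of the polyhedron $\mathcal S=-\partial F(x^*)/\gamma$. Hoffman's bound [24] gives a constant $c_H$ with

$$\operatorname{dist}(\ell,\mathcal S\cap\ker\Pi)\le c_H\operatorname{dist}(\ell,\mathcal S)\qquad\text{for all }\ell\in\ker\Pi .$$

Together with $\|\Pi z-x^*\|\le\|G\|+\|x-x^*\|$, this proves the first claim.

Without constraints, $\mathcal Z=\{z^*\}$. Put $u=x-x^*$ and $g=(\nabla F(x)-\nabla F(x^*))/\gamma$. Then

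$$J(z-z^*)=u+g,\qquad Tz-z^*=\tfrac12(z-z^*)+\tfrac12(u-g).$$

Restricted strong convexity gives $\|u\|^2\le\sqrt\kappa\langle u,g\rangle$, and cocoercivity gives $\|g\|^2\le\sqrt\kappa\langle u,g\rangle$. Hence $\|z-z^*\|^2\le2(1+\sqrt\kappa)\langle u,g\rangle$. Convexity of the squared norm gives $\|Tz-z^*\|^2\le\|z-z^*\|^2-2\langle u,g\rangle$, and the second claim follows. ∎

### B. Proofs of Lemmas 1 and 2

Let $(e_j,e_j')$ be the error in the answer to agent $i$ at call $j$. Let $\mathcal C(k)$ be the set of positive terms of the sequence $k,k',k'',\dots$ Induction on $k$ gives

$$\hat z_i^k-\bar z^k=\sum_{j\in\mathcal C(k)}e_j,\qquad E_i^k=\sum_{j\in\mathcal C(k)}\big(e_j'+(k-j)e_j\big).$$

For $j\in\mathcal C(k)$, the numbers $h(j)$ are distinct powers of two, and $k-j<h(j)$. Therefore

$$|E_i^k|\le\sum_{j\in\mathcal C(k)}h(j)\eta_j\le\delta\rho^k\sum_{j\in\mathcal C(k)}\frac1{h(j)}\le2\delta\rho^k .$$

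The formula for $y^k$ follows from Step 3. This proves Lemma 1.

For Lemma 2, put $D_k=\sum_{k'<j\le k}\rho^{-j}\|z^j-z^{j-1}\|$ and $h=h(k)$. The second half of the input to call $k$ equals $\sum_{k'<j\le k}(z^j-z^{k'})$. The whole input thus has norm at most $2h\rho^{k'}D_k$. Using $\log^+t\le t$, the call costs at most

$$1+\log^+\frac{2h^3D_k}{\delta\rho^{2h}}\le2+\log A+4\log h+2h\log\frac1\rho+\frac{D_k}{Ah\delta}.$$

Three estimates complete the sum over $k\le N$.

- $\sum_k\log h(k)=\sum_{t\ge1}\lfloor N/2^t\rfloor\le N$.
- At most $N/2^{t+1}+\frac12$ indices have $h(k)=2^t$, so $\sum_k2h(k)\le N(\log N+3)$.
- The intervals $(k',k]$ with a given value of $h(k)$ are disjoint, so $\sum_kD_k/h(k)\le2AN\delta$. ∎

### C. Proof of Theorem 1

**One exact step.** The following inequality is standard (cf. [25]). For $\ell\in\ker\Pi$, let

$$\Phi_\ell(x)=\frac{F(x)-F^*}\gamma+\langle\ell,x\rangle .$$

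In (3), $\gamma(G-z+\Pi z)\in\partial F(x)$. The subgradient inequality and $x=\Pi z-G$ give, for any minimizer $x^*$,

$$\Phi_\ell(x)\le\langle G,z-x^*-\ell\rangle-\|G\|^2.\tag{9}$$

If $z^*=x^*+\ell^*\in\mathcal Z$, then $\Phi_{\ell^*}\ge0$. Hence

$$\langle G,z-z^*\rangle\ge\|G\|^2.\tag{10}$$

**A change of variables.** This part holds for any $\rho$. Define

$$\tilde z^k=z^k+2J(E^k-E^{k-1}),\qquad v^k=z^k-JE^{k-1},\qquad G^k=\Pi\tilde z^k-x^{k+1}.$$

By Lemma 1, $x^{k+1}=\operatorname{prox}(J\tilde z^k)$. So $G^k$ is the vector $G$ of (3) at $\tilde z^k$. Direct substitution gives

$$z^{k+1}-z^k=-G^k+J(E^k-E^{k-1}),\qquad \tilde z^k-v^k=J(2E^k-E^{k-1}).$$

Therefore $v^0=z^0$ and

$$v^{k+1}=v^k-G^k,\qquad \|\tilde z^k-v^k\|\le6\delta\rho^{k-1},\qquad \|z^{k+1}-z^k\|\le\|G^k\|+4\delta\rho^{k-1}.\tag{11}$$

**Summation.** Now let $\rho=1$, and write $w=x^*+\ell$. Apply (9) at $\tilde z^k$, and use (11) with $6\delta\|G^k\|\le\frac14\|G^k\|^2+36\delta^2$. This gives

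$$\Phi_\ell(x^{k+1})+\tfrac14\|G^k\|^2\le\tfrac12\|v^k-w\|^2-\tfrac12\|v^{k+1}-w\|^2+36\delta^2 .$$

Summing and using convexity,

$$N\Phi_\ell(\hat x)+\tfrac14\sum_{k<N}\|G^k\|^2\le\tfrac12\|x^*+\ell\|^2+36R^2.\tag{12}$$

Choose $x^*+\ell^*\in\mathcal Z$ of norm at most $R$. Taking $\ell=\ell^*$ gives $\sum_k\|G^k\|^2\le146R^2$. By (11) and Cauchy–Schwarz, Lemma 2 applies with $A=17$. The cost is thus at most $13N$.

Next take $\ell=\ell^*+R(\hat x-\Pi\hat x)/\operatorname{sp}(\hat x)$, or $\ell=\ell^*$ if the spread is zero. Then (12) gives

$$\Phi_{\ell^*}(\hat x)+R\operatorname{sp}(\hat x)\le38R^2/N .$$

Both error bounds follow, since $\Phi_{\ell^*}\ge0$ and $|\langle\ell^*,\hat x\rangle|\le R\operatorname{sp}(\hat x)$. Local feasibility follows from convexity of the domain of $f_i$. ∎

### D. Proof of Theorem 2

**Part (a).** The argument uses only $\operatorname{dist}(z^0,\mathcal Z)\le R$. Let $r_k=\operatorname{dist}(v^k,\mathcal Z)$, and suppose inductively that $r_k\le R\rho^k$. Let $z^*\in\mathcal Z$ be nearest to $v^k$, and put $e=\|\tilde z^k-v^k\|$.

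By (11), $\operatorname{dist}(\tilde z^k,\mathcal Z)\le2R$. Averaging the bounds given by (10) and Assumption 2,

$$2\langle G^k,\tilde z^k-z^*\rangle-\|G^k\|^2\ge\tfrac12\|G^k\|^2+\tfrac\mu2\operatorname{dist}(\tilde z^k,\mathcal Z)^2 .$$

Also $\operatorname{dist}(\tilde z^k,\mathcal Z)^2\ge\frac12r_k^2-e^2$ and $2e\|G^k\|\le\frac14\|G^k\|^2+4e^2$. Expanding $\|v^k-G^k-z^*\|^2$ now yields

$$r_{k+1}^2+\tfrac14\|G^k\|^2\le\big(1-\tfrac\mu4\big)r_k^2+\tfrac92e^2\le\big(1-\tfrac\mu4\big)r_k^2+\tfrac\mu8R^2\rho^{2k}.\tag{13}$$

The last step uses (11), the value of $\delta$, and $\rho^2\ge7/8$. This closes the induction.

Let $x^*$ be the average of the point of $\mathcal Z$ nearest to $v^N$. By Lemma 1,

$$\max\{|y_i^N-x^*|,\ \operatorname{dist}(z^N,\mathcal Z)\}\le r_N+6\delta\rho^{N-1}\le2R\rho^N\le2^{-K}R.\tag{14}$$

Since $\mu/12\le\log(1/\rho)\le\mu/9$, one has $1/\mu\le N=O(K/\mu)$. Dividing (13) by $\rho^{2k+2}$ and summing gives

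$$\sum_{k<N}\rho^{-2k-2}\|G^k\|^2\le4R^2+\tfrac47N\mu R^2\le5N\mu R^2 .$$

By (11) and Cauchy–Schwarz, Lemma 2 applies with $A=100$. As $N\log(1/\rho)\le K+2$, the cost is at most

$$15N+(K+2)(\log N+3)=K\log K+O(K/\mu).$$

**Part (b).** Only the case $K>\log(np)$ needs proof. Put

$$t=\lceil\log(np)\rceil,\qquad R_s=2^{-st}R,\qquad \Delta_s=R_s/\sqrt p .$$

Stage $s$ starts from a point $z^{(s)}$ that is within $R_s$ of $\mathcal Z$, has coordinates in $\Delta_s\mathbb Z$, and has an exactly known average. Initially $z^{(0)}=0$.

Run part (a) from $z^{(s)}$ with radius $R_s$ for $t+1$ digits. Round $z^N$ to the nearest point of the grid $\Delta_{s+1}\mathbb Z$ in each coordinate, obtaining $z^{(s+1)}$. By (14), this point is within $R_{s+1}$ of $\mathcal Z$.

The increment $z^{(s+1)}-z^{(s)}$ has norm at most $100N\delta+R_s\le4NR_s$. Its average lies in $(\Delta_{s+1}/n)\mathbb Z^p$. One call with tolerance $\Delta_{s+1}/(3n)$, followed by rounding, finds that average exactly at cost $O(t+\log N)$. A stage therefore costs $t\log t+O(t/\mu)$.

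Perform $\lfloor K/t\rfloor$ stages, and apply part (a) once more for the remaining digits (at least one). The total cost is at most $K\log t+O(K/\mu)$, and $\log t\le\log\log(np)+1$. ∎

### E. Proof of Lemma 4

Let $Z_c=\theta_{a,j}(c)$ and $Z=(Z_c)_c$. Let $X_a^-$ be the rest of $X_a$. Let $\mathcal F_k$ be the $\sigma$-field generated by $H_k$, $\omega$, $X_a^-$ and all $X_g$ with $g\ne a$.

By (5), $\pi_a$ depends only on $X_1,\dots,X_{a-1}$, and $\pi_j-Z_{\pi_a}$ is $\mathcal F_0$-measurable. The time $\tau=\min\{\tau_a,Q\}$ is a stopping time for $(\mathcal F_k)$.

**Step 1: At time $\tau$, the entry $Z_{\pi_a}$ is almost uniform.**

Let $D_c(k)$ be the relative entropy, in bits, of the law of $Z_c$ given $\mathcal F_k$ with respect to the uniform law. Then $D_c(0)=0$. Define

$$I_c(k)=\mathbb E[D_c(k)-D_c(k-1)\mid\mathcal F_{k-1}].$$

The $k$-th messages of the other groups are $\mathcal F_{k-1}$-measurable. So $I_c(k)$ is the mutual information between $Z_c$ and the $k$-th message of group $a$, under the law given $\mathcal F_{k-1}$. In particular, $I_c(k)\ge0$.

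Under this law, $Z$ is uniform on the values consistent with the earlier messages of group $a$. Hence $I_c(k)$ is a function of $(H_{k-1},X_a^-,\omega)$ alone.

Group $a$ writes at most $Qd\cdot2Q\le2Q^3$ bits. Given $\mathcal F_0$, these bits determine the history. The $Z_c$ are independent and uniform, so subadditivity of entropy gives

$$\sum_{c,k}\mathbb E\,I_c(k)=\sum_c\mathbb E\,D_c(Q)\le I(Z;H_Q\mid\mathcal F_0)\le2Q^3 .$$

The event $\{\tau\ge k\}$ implies $P_a(\pi_a\mid H_{k-1})<q$. By (8), the law of $\pi_a$ given $(H_{k-1},X_a^-,\omega)$ is $P_a(\cdot\mid H_{k-1})$. Therefore

$$\mathbb E\,D_{\pi_a}(\tau)=\sum_k\mathbb E\big[\mathbf 1_{\{\tau\ge k\}}I_{\pi_a}(k)\big]\le q\sum_{c,k}\mathbb E\,I_c(k)\le2Q^{-4}.$$

By Pinsker's and Jensen's inequalities, every finite $\mathcal F_\tau$-measurable set $S$ of integers satisfies

$$\Pr(\pi_j\in S)\le Q^{-10}\,\mathbb E|S|+Q^{-2}.\tag{15}$$

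**Step 2: Cheap calls can be answered without $Z$.**

Let $\nu_c^0$ be the value of $\nu_{a,c}$ when $Z_c$ is replaced by 0. Let $U\subseteq\mathcal V_a$ be the set of agents whose rank, for at least one $c$, lies in

$$\big(\nu_c^0,\ \nu_c^0+n'Q^{10}B^{-l}\big].$$

Both $U$ and the objectives of the agents in $\mathcal V_a\setminus U$ are determined by $X_a^-$.

Condition on $\omega$, all tables $\theta$, and all bits $\xi$. This fixes the entire run. For each $c$, the rank of a given agent is still uniform among the ranks that carry its bit, and there are at least $m/4$ such ranks. A union bound over $c$ gives

$$\Pr(i\in U\mid\omega,\theta,\xi)\le B\cdot\frac{4n'Q^{10}B^{-l}}m\le40MQ^{10}B^{1-l}\le B^{2-l}.\tag{16}$$

Define the *predicted message* of group $a$ by leaving the agents of $U$ out of the sum $Y_a$, or out of the OR. At call $k$, it is a function of $(H_{k-1},X_a^-,\omega)$. Say that a call is *cheap* if it costs at most $(l-3)b$. Cheap calls exist only if $l\ge4$.

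At a flag call, a coordinate is mispredicted only if the lowest-indexed agent of $\mathcal V_a$ submitting a 1 belongs to $U$. By (16), call $k$ is a mispredicted cheap flag call with probability at most $dB^{-2}$.

At an averaging call, $\zeta_k$ is independent of the inputs, the tolerance and $U$. For real numbers $y$ and $y'$, the integers $\lfloor y+\zeta_k\rfloor$ and $\lfloor y'+\zeta_k\rfloor$ differ with probability at most $|y-y'|$. So the probability of a misprediction, over $\zeta_k$, is at most

$$\frac d{n\Delta}\sum_{i\in U}|u_i-o| .$$

A cheap call has $\operatorname{sp}(u)/\eta\le B^{l-3}$. By (16) and (7), call $k$ is a mispredicted cheap averaging call with probability at most

$$d\cdot B^{2-l}\cdot Q^3B^{l-3}\le Q^4/B .$$

Summing over $k\le Q$, some cheap call is mispredicted with probability at most $2Q^5/B\le Q^{-2}$.

**Step 3: Conclusion.**

Follow the true history up to time $\tau$. Then continue the run with predicted messages for group $a$ and the usual rules for the other groups. The resulting histories $\tilde H_0,\dots,\tilde H_Q$ are $\mathcal F_\tau$-measurable. Put

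$$S=\{c:\ P_j(c\mid\tilde H_k)\ge q\text{ for some }k\le Q\},$$

where $P_j$ is taken to be zero on impossible histories. Then $|S|\le(Q+1)/q\le2Q^8$, so (15) gives $\Pr(\pi_j\in S)\le3Q^{-2}$.

Suppose that the event of the lemma occurs and that no cheap call is mispredicted. Then $\tilde H_{\tau_j}=H_{\tau_j}$, and hence $\pi_j\in S$. The event therefore has probability at most $3Q^{-2}+Q^{-2}$. ∎

### F. Proof of Theorem 3

**Lemma 5.** *Let $t_1,\dots,t_l$ be real numbers such that, for every $s\ge1$, any $s$ consecutive terms include one that is at least $s+1$. Then $\sum_it_i\ge(l+1)\log(l+1)$.*

*Proof.* The case $l=0$ is trivial. Otherwise, remove a term that is at least $l+1$. Two sequences remain, of lengths $l_1$ and $l_2$ with $(l_1+1)+(l_2+1)=l+1$. By induction and convexity of $x\log x$, their sums total at least $(l+1)\log\frac{l+1}2$. Adding the removed term proves the claim. ∎

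Consider a method that succeeds with budget $C\le K^2$ with probability at least $2/3$. Run it on the random problem and the protocol of Section V.

Since $\varepsilon<B^{-M}/2$, rounding a successful output to $B^{-M}\mathbb Z$ recovers $x^*$. The output of a fixed agent in $\mathcal V_M$ therefore gives guesses $\hat\pi_j$ that depend only on $(H_Q,\omega)$ and are all correct on a successful run. Moreover,

$$\Pr(\hat\pi_j=\pi_j,\ \tau_j=\infty)\le\Pr\big(\hat\pi_j=\pi_j,\ P_j(\hat\pi_j\mid H_Q)<q\big)\le q .$$

Since $Mq+4M^2Q^{-2}<2/3$, there is a successful run in which every $\tau_j$ is finite and none of the events of Lemma 4 occurs. Fix this run.

The cases $l=1$ give $\tau_1<\dots<\tau_M$. Padding does not change conditional probabilities, so all calls up to $\tau_M$ are calls of the method.

For $a<M$, let $c_a$ be the largest cost of a call in $(\tau_a,\tau_{a+1}]$, and put $t_a=c_a/b+4$. By the choice of the run, any $l\le W$ consecutive terms $t_a$ include one that is at least $l+1$.

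Split $\{1,\dots,M-1\}$ into intervals with lengths between $\lfloor W/2\rfloor$ and $W$, and apply Lemma 5 to each. This gives $\sum_at_a\ge(M-1)\log(W/2)$. Hence

$$C\ge\sum_ac_a\ge b(M-1)(\log W-5)\ge(K-3b)\Big(\log\frac\Lambda b-6\Big)\ge K\Big(\log\frac\Lambda b-7\Big).$$

The last two steps use $W\ge\Lambda/(2b)$ and $3b\log(\Lambda/b)\le\Lambda\le K$, both of which follow from $\Lambda/b\ge64$. Substituting $b\le33\log(dK)$ gives (4). ∎
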